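\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Definition}[Theorem]{Definition}
\theoremstyle{definition}
\newtheorem{Example}{Example}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}

\title{A short proof of the null limit of the weighted degree difference test for multilayer networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Weighted Degree Difference Test of Yuan and Yao checks whether a fixed number of independent rank-one random graphs have a common invariant subspace. They proved that its statistic is asymptotically standard normal under the null hypothesis, provided that the common unit weight vector $W$ satisfies $\|W\|_4\to0$ and the density parameters satisfy $\rho_l\to\infty$ and $\rho_l=o(\|W\|_1)$. We give a short proof of this theorem. An exact identity and one variance bound reduce the statistic to a sum over paths of length two, and one count of connected graphs shows that the higher cumulants of this sum tend to zero. No martingale or multivariate limit theorem is needed. The condition $\rho_l\to\infty$ is weakened to $\rho_l\|W\|_1\to\infty$, which allows bounded average degree. Under the same conditions on each layer, we also obtain the leading term of the statistic for alternatives bounded away from the null.
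\end{abstract}

\noindent\textbf{MSC2020 subject classifications:} 60F05; 05C80.\\
\textbf{Keywords:} multilayer graphs, common subspace, hypothesis test, cumulants.

\section{Introduction}

A multilayer network records several kinds of relation among one set of objects, with one graph for each kind. The layers may differ greatly in density and still be organized in the same way. Arroyo et al.\ \cite{Arroyo21} expressed this by giving the matrices of edge probabilities a common invariant subspace, which they estimated by a spectral method. Pensky and Wang \cite{PW24} allowed several groups of layers, each with its own subspace.

Yuan and Yao \cite{YY24} turned the existence of a common subspace into a testing problem. For layers of rank one they introduced the Weighted Degree Difference Test (WDDT), and under sparsity and regularity conditions they proved that it has a normal null limit and is consistent against separated alternatives. Yao \cite{Yao26} later built an empirical likelihood test from the same degree differences and examined its null distribution by simulation. Brahma, Agterberg and Chen \cite{BAC26} proved a normal limit for a different, spectral statistic. They allow higher rank, for two networks whose edge probabilities are of a common order and whose degrees grow faster than $\log n$.

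To our knowledge, the only earlier proof of the null limit of the WDDT is the one in \cite{YY24}. It expands each comparison of two layers into six terms around the expected degrees and estimates them in turn. It then proves a joint limit theorem for $2L-1$ quadratic forms, where $L$ is the number of layers, by the Cram\'er--Wold device and the martingale central limit theorem. Most of the work goes into the conditional variances and covariances of the martingale increments and their concentration. A separate fourth moment calculation gives the Lindeberg condition.

In this paper, we replace that argument by two observations. First, the centering and scaling in the statistic cancel its square terms exactly, so the statistic is an explicit function of counts of two-edge paths and of edges shared by two layers. One variance bound for the path counts, together with the mean number of shared edges, controls every remainder. Second, after the layers are rescaled, their differences at a given pair of nodes form a random vector that is centered under the null hypothesis. The leading term is a single quadratic form in these independent vectors. Its cumulant of order $q$ is a sum over connected graphs with at most $q$ edges, and adding one edge at a time bounds this sum, for all $q\geq3$ and all fixed $L$, without case analysis.

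The model, the statistic and the theorem are due to \cite{YY24}, where the leading term is also identified as a sum over centered two-edge paths. The splitting of a path count into constant, linear and quadratic parts in Lemma \ref{lemQ} is used there for a single layer. Moment and cumulant proofs of normality for subgraph counts are classical; see Ruci\'nski \cite{R88}, Janson \cite{J88} and \cite[Chapter 6]{JLR00}, and F\'eray \cite{F18} for a weighted version. Our count of connected graphs is an instance of that method. Related limit theorems concern general quadratic forms \cite{dJ87}, the degree mean square of one graph \cite{ORL20}, and centered subgraph counts in dense graphs \cite{KR21}. We use none of these theorems. Apart from elementary probability, the proofs need only the two textbook facts about cumulants in Proposition \ref{propcum}.

Section \ref{secmain} states the model and the results, and Section \ref{secproof} proves them. The test itself is unchanged, so we refer to \cite{YY24} for simulations and a data example.

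\vskip 5mm
\noindent
{\bf Notation:} Limits are taken as $n\to\infty$, and the symbols $O$, $o$, $\omega$, $\Theta$, $O_P$ and $o_P$ have their usual meanings. Implied constants may depend on the number of layers and on the order of a cumulant. We write $[n]=\{1,\dots,n\}$, $\langle\cdot,\cdot\rangle$ for the Euclidean inner product, and $\|\cdot\|_p$ for the $\ell^p$ norm of a vector. The subscript $i\neq j\neq h$ indicates ordered triples of pairwise distinct elements of $[n]$.

\section{Main result}\label{secmain}

Fix an integer $L\geq2$. We observe $L$ undirected simple graphs on the node set $[n]$, with adjacency matrices $A_1,\dots,A_L$. All other parameters may vary with $n$.

\begin{Definition}[Random Multilayer Heterogeneous Graphs \cite{YY24}]
For $l\in[L]$, take $\rho_l>0$ and $W_l\in[0,1]^n$ with $\|W_l\|_2=1$. In the model $\mathcal G_n(W_1,\dots,W_L)$, the entries $A_{l,ij}$ with $i<j$ and $l\in[L]$ are independent Bernoulli variables with means $\rho_lW_{l,i}W_{l,j}\leq1$.
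\end{Definition}

We work in this model throughout. The subspace of layer $l$ is the line through $W_l$, so the hypotheses are
\[
H_0:\ W_1=\dots=W_L,\qquad H_1:\ W_k\neq W_l\ \text{ for some }k,l.
\]
Put $d_{l,i}=\sum_jA_{l,ij}$, $d_l=\sum_id_{l,i}$ and $P_l=\sum_{i\neq j\neq h}A_{l,ij}A_{l,jh}$. The WDDT statistic is
\begin{equation}\label{stat}
D_n=\frac1{\sigma_n}\sum_{l=2}^LB_l,\qquad
B_l=\sum_{i=1}^n\left(\frac{d_{1,i}}{\sqrt{P_1}}-\frac{d_{l,i}}{\sqrt{P_l}}\right)^2-\frac{d_1}{P_1}-\frac{d_l}{P_l},
\end{equation}
where
\[
\sigma_n^2=\frac{2(L-1)^2}{P_1}+\sum_{l=2}^L\frac2{P_l}+\sum_{l=2}^L\frac4{\sqrt{P_1P_l}}.
\]
If some $P_l$ is zero, set $D_n=0$. Under our assumptions the probability of this event tends to zero.

Write $s_l=\|W_l\|_1$ and $m_l=\rho_ls_l$. The assumptions are
\begin{equation}\label{cond}
m_l=\omega(1),\qquad \rho_l=o(s_l),\qquad \|W_l\|_4=o(1)\qquad\text{for every }l\in[L].
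\end{equation}

\begin{Theorem}\label{thmnull}
If $L\geq2$ is fixed and both \eqref{cond} and $H_0$ hold, then $D_n\to N(0,1)$ in distribution.
\end{Theorem}

Thus the test that rejects when $|D_n|$ exceeds the upper $\alpha/2$ quantile of $N(0,1)$ has asymptotic level $\alpha$. Theorem 2.2 of \cite{YY24} has the same conclusion, with $\rho_l=\omega(1)$ and $s_l=\omega(1)$ assumed in place of $m_l=\omega(1)$. It is therefore contained in Theorem \ref{thmnull}. No relation between the densities of different layers is required.

To describe the power, let $r_n>0$ be the deterministic counterpart of $\sigma_n$, given by
\begin{equation}\label{rn}
r_n^2=\frac{2(L-1)^2}{m_1^2}+\sum_{l=2}^L\frac2{m_l^2}+\sum_{l=2}^L\frac4{m_1m_l}.
\end{equation}

\begin{Theorem}\label{thmalt}
If $L\geq2$ is fixed and \eqref{cond} holds, then
\[
r_nD_n=2\sum_{l=2}^L\big(1-\langle W_1,W_l\rangle\big)+o_P(1).
\]
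\end{Theorem}

Each summand on the right is nonnegative. If one of them is bounded away from zero, then
\[
D_n=(1+o_P(1))\,\frac2{r_n}\sum_{l=2}^L\big(1-\langle W_1,W_l\rangle\big),
\]
and the power tends to one because $r_n\to0$. This gives the lower bound in Theorem 2.3 of \cite{YY24}, with its exact constant.

\begin{Example}
As in Example 2.2 of \cite{YY24}, let $W_{l,i}$ be proportional to $i^{\beta_l}$, with fixed $\beta_l\geq0$. Then $s_l=\Theta(\sqrt n)$ and $\|W_l\|_4^4=\Theta(1/n)$, and layer $l$ has expected average degree $\Theta(\rho_l)$. Condition \eqref{cond} becomes $\rho_l=\omega(n^{-1/2})$ and $\rho_l=o(n^{1/2})$. In particular, it covers layers of constant average degree, which the condition $\rho_l=\omega(1)$ excludes.
\end{Example}

\section{Proof of main results}\label{secproof}

Assume \eqref{cond}. By an edge we mean any two-element subset of $[n]$, whether or not it is present in a layer. Write $e\sim f$ if the edges $e$ and $f$ have exactly one node in common. The sum $\sum_{e\sim f}$ runs over ordered pairs, which correspond one-to-one to triples $i\neq j\neq h$ through $e=\{i,j\}$ and $f=\{j,h\}$. For $e=\{i,j\}$, put
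\[
X_{l,e}=\frac{A_{l,ij}}{m_l},\qquad w_{l,e}=\E[X_{l,e}]=\frac{W_{l,i}W_{l,j}}{s_l}.
\]
There are two small parameters, $r_n$ and $\eta_n=\max_{l,i}W_{l,i}\leq\max_l\|W_l\|_4$. Both tend to zero by \eqref{cond}. Since $1/m_l\leq r_n$, we have
\begin{gather}
0\leq X_{l,e}\leq r_n,\qquad \Var(X_{l,e})=\frac{w_{l,e}}{m_l}-w_{l,e}^2\leq r_nw_{l,e},\label{xb}\\
\sum_{e\ni i}w_{l,e}\leq W_{l,i}\leq\eta_n,\qquad
\sum_ew_{l,e}^2\leq\frac1{s_l^2}=\frac{\rho_l}{s_l}\cdot\frac1{m_l}=o(r_n).\label{wb}
\end{gather}
The statistic will be expressed through the rescaled counts
\[
Q_{kl}=Q_{lk}=\sum_{e\sim f}X_{k,e}X_{l,f},\qquad R_l=2\sum_eX_{1,e}X_{l,e}.
\]

\begin{Lemma}\label{lemQ}
For all $k,l\in[L]$, equal or not,
\[
(1-3\eta_n)\langle W_k,W_l\rangle\leq\E[Q_{kl}]\leq\langle W_k,W_l\rangle\leq1,\qquad \Var(Q_{kl})=o(r_n).
\]
Moreover, $R_l=o_P(r_n)$ for $l\geq2$.
\end{Lemma}

\noindent{\bf Proof of Lemma \ref{lemQ}:}
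Grouping the paths by their middle node gives
\[
\E[Q_{kl}]=\sum_jW_{k,j}W_{l,j}\sum_{i,h:\ i\neq j\neq h}\frac{W_{k,i}}{s_k}\,\frac{W_{l,h}}{s_l}.
\]
Without the restriction on $i,h$, the inner sum equals one. Since $s_k,s_l\geq1$, each of the excluded cases $i=j$, $h=j$ and $i=h$ removes at most $\eta_n$. This proves the bounds on the mean.

With $\bar X_{l,e}=X_{l,e}-w_{l,e}$,
\[
Q_{kl}-\E[Q_{kl}]=\sum_{e\sim f}\bar X_{k,e}w_{l,f}+\sum_{e\sim f}w_{k,e}\bar X_{l,f}+\sum_{e\sim f}\bar X_{k,e}\bar X_{l,f}.
\]
By \eqref{xb} and \eqref{wb}, the variance of the first sum is at most
\[
r_n\sum_ew_{k,e}\Big(\sum_{f:\,f\sim e}w_{l,f}\Big)^2\leq2\eta_nr_n\E[Q_{kl}]\leq2\eta_nr_n,
\]
and the same bound holds for the second. In the third sum, terms with different unordered pairs $\{e,f\}$ are uncorrelated, so its variance is at most $2r_n^2\E[Q_{kl}]\leq2r_n^2$. Hence $\Var(Q_{kl})=O(\eta_nr_n+r_n^2)=o(r_n)$.

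Finally, $R_l\geq0$, and for $l\geq2$ we have $\E[R_l]=2\sum_ew_{1,e}w_{l,e}\leq\sum_e(w_{1,e}^2+w_{l,e}^2)=o(r_n)$ by \eqref{wb}.
\qed

\medskip
In particular $P_l/m_l^2=Q_{ll}\to1$ in probability. We may therefore work on the event that all $P_l$ are positive, and $\sigma_n/r_n\to1$ in probability. Counting pairs of edges at each node gives
\[
\sum_id_{l,i}^2-d_l=P_l,\qquad \sum_id_{1,i}d_{l,i}=m_1m_l(Q_{1l}+R_l).
\]
Expanding the square in \eqref{stat}, we obtain the exact identity
\begin{equation}\label{identity}
B_l=2-\frac{2(Q_{1l}+R_l)}{\sqrt{Q_{11}Q_{ll}}}.
\end{equation}

\subsection{Proof of Theorem \ref{thmalt}}

Lemma \ref{lemQ} and \eqref{identity} give $B_l=2-2\langle W_1,W_l\rangle+o_P(1)$. Sum over $l\geq2$ and multiply by $r_n/\sigma_n=1+o_P(1)$.
\qed

\subsection{Proof of Theorem \ref{thmnull}}

Under $H_0$ the mean $w_{l,e}=w_e$ is the same in every layer. By Lemma \ref{lemQ},
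\begin{equation}\label{mass}
1-3\eta_n\leq\sum_{e\sim f}w_ew_f\leq1.
\end{equation}
Define
\[
Y_{l,e}=\frac{X_{1,e}-X_{l,e}}{\sqrt{r_n}},\qquad Y_e=(Y_{2,e},\dots,Y_{L,e}),\qquad T_n=\sum_{e\sim f}\langle Y_e,Y_f\rangle.
\]
The vectors $Y_e$ are independent, and \eqref{xb} gives
\begin{equation}\label{yb}
\E[Y_{l,e}]=0,\qquad \E[Y_{l,e}^2]\leq2w_e,\qquad |Y_{l,e}|\leq\sqrt{r_n}.
\end{equation}
We first find the limit of $T_n$, and then compare $D_n$ with it.

\begin{Lemma}\label{lemT}
Under \eqref{cond} and $H_0$, $T_n\to N(0,1)$ in distribution.
\end{Lemma}

The joint cumulant of bounded random variables $Z_1,\dots,Z_q$ is the multilinear expression
\begin{equation}\label{cumdef}
\kappa(Z_1,\dots,Z_q)=\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\prod_{I\in\pi}\E\Big[\prod_{t\in I}Z_t\Big],
\end{equation}
where $\pi$ runs over the partitions of $[q]$. Write $\kappa_q(Z)$ when all $q$ arguments equal $Z$. We use the following facts, of which the second is the method of moments restated in terms of cumulants.

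\begin{Proposition}[{\cite[Section 6.1]{JLR00}}]\label{propcum}
(I) A joint cumulant is zero if its arguments can be divided into two nonempty families that are independent of each other.

(II) Let each $Z_n$ be a bounded random variable. If $\E[Z_n]\to0$, $\Var(Z_n)\to1$ and $\kappa_q(Z_n)\to0$ for every fixed $q\geq3$, then $Z_n\to N(0,1)$ in distribution.
\end{Proposition}

\noindent{\bf Proof of Lemma \ref{lemT}:}
Clearly $\E[T_n]=0$. For $2\leq k,l\leq L$, the variance formula in \eqref{xb} gives
\[
\E[Y_{k,e}Y_{l,e}]=w_e\Big(c_{kl}+O\Big(\frac{w_e}{r_n}\Big)\Big),\qquad
c_{kl}=\frac1{r_n}\Big(\frac1{m_1}+\frac{\mathbf 1\{k=l\}}{m_l}\Big).
\]
Here $w_e\leq r_n$, and \eqref{rn} says exactly that $2\sum_{k,l=2}^Lc_{kl}^2=1$. Terms of $T_n$ with different unordered pairs $\{e,f\}$ are uncorrelated, so
\begin{align*}
\Var(T_n)&=2\sum_{e\sim f}\sum_{k,l=2}^L\E[Y_{k,e}Y_{l,e}]\,\E[Y_{k,f}Y_{l,f}]\\
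&=\sum_{e\sim f}w_ew_f+O\Big(\frac1{r_n}\sum_{e\sim f}w_e^2w_f\Big)=1+o(1).
\end{align*}
The last step uses \eqref{mass} and the bound $\sum_{e\sim f}w_e^2w_f\leq2\eta_n\sum_ew_e^2=o(r_n)$ from \eqref{wb}.

Now fix $q\geq3$. By multilinearity, $\kappa_q(T_n)$ is the sum of the terms
\begin{equation}\label{term}
\kappa\big(Y_{l_1,e_1}Y_{l_1,f_1},\dots,Y_{l_q,e_q}Y_{l_q,f_q}\big),\qquad e_t\sim f_t,\quad 2\leq l_t\leq L.
\end{equation}
For one such term, let $\Gamma$ be the graph formed by the distinct edges in the list $e_1,f_1,\dots,e_q,f_q$. Let $b\geq2$ be its number of edges, and let $a_e$ be the number of times $e$ occurs in the list, so that $\sum_{e\in\Gamma}a_e=2q$.

Expand \eqref{term} by \eqref{cumdef}. For each partition, the product of expectations factorizes over $e\in\Gamma$ by independence. The factor belonging to $e$ is a product of mixed moments of $Y_e$ whose orders add up to $a_e$. It is zero if one of these orders is one. Otherwise, pick two factors inside one of the moments, apply the Cauchy--Schwarz inequality to them, and bound all the other $a_e-2$ factors by $\sqrt{r_n}$. By \eqref{yb}, the factor belonging to $e$ is then at most $2w_er_n^{a_e/2-1}$ in absolute value. Consequently \eqref{term} is
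\begin{equation}\label{termbound}
O\Big(r_n^{q-b}\prod_{e\in\Gamma}w_e\Big).
\end{equation}
It is zero unless every $a_e\geq2$, which forces $b\leq q$. By Proposition \ref{propcum}(I) it is also zero unless $\Gamma$ is connected, because each pair $e_t\sim f_t$ lies within one component.

The edges of a connected $\Gamma$ can be ordered as $g_1,\dots,g_b$ so that each edge after the first meets an earlier one. In particular $g_1\sim g_2$. The edges preceding any $g_t$ cover at most $b$ nodes, so by \eqref{wb} the possible choices of $g_t$ have total weight at most $b\eta_n$ when $t\geq3$. Sum over $g_b,\dots,g_3$ in turn, and then over $g_1\sim g_2$ using \eqref{mass}. This gives
\begin{equation}\label{count}
\sum_{\substack{\Gamma\text{ connected}\\ \text{with }b\text{ edges}}}\ \prod_{e\in\Gamma}w_e\leq(b\eta_n)^{b-2}.
\end{equation}
A given $\Gamma$ arises from at most $b^{2q}L^q$ terms \eqref{term}. Hence \eqref{termbound} and \eqref{count} yield
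\[
\kappa_q(T_n)=O\Big(\sum_{b=2}^qr_n^{q-b}\eta_n^{b-2}\Big)=O\big((r_n+\eta_n)^{q-2}\big)=o(1).
\]
The lemma follows from Proposition \ref{propcum}(II).
\qed

\medskip
\noindent{\bf Proof of Theorem \ref{thmnull}:}
For $l\geq2$, put
\[
S_l=Q_{11}+Q_{ll}-2Q_{1l}=r_n\sum_{e\sim f}Y_{l,e}Y_{l,f}.
\]
Then $\sum_{l=2}^LS_l=r_nT_n$, and $\E[S_l^2]=2r_n^2\sum_{e\sim f}\E[Y_{l,e}^2]\E[Y_{l,f}^2]\leq8r_n^2$ by \eqref{mass} and \eqref{yb}. Identity \eqref{identity} can be rewritten as
\[
\sqrt{Q_{11}Q_{ll}}\,B_l=S_l-\frac{(Q_{11}-Q_{ll})^2}{\big(\sqrt{Q_{11}}+\sqrt{Q_{ll}}\big)^2}-2R_l.
\]
Under $H_0$, the counts $Q_{11}$ and $Q_{ll}$ have exactly the same mean, so Lemma \ref{lemQ} gives $\E[(Q_{11}-Q_{ll})^2]=o(r_n)$. Both counts tend to one in probability, and $R_l=o_P(r_n)$. Since $S_l=O_P(r_n)$, it follows that
\[
B_l=(1+o_P(1))\big(S_l+o_P(r_n)\big)=S_l+o_P(r_n).
\]
Therefore $D_n=(r_n/\sigma_n)(T_n+o_P(1))$. As $r_n/\sigma_n\to1$ in probability, Lemma \ref{lemT} and Slutsky's theorem give $D_n\to N(0,1)$ in distribution.
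\qed

\end{document}
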